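# Learning Mixtures of Multinomial Logits from $O(n\log n)$ Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two settings in which a learner offers slates of items to users and sees only the item that each user picks. Users follow a mixture of $k$ multinomial logits over $n$ items. Within a component, attractions differ by a factor of at most $\kappa$. No separation, minimum weight or identifiability is assumed, and $k$ and $\kappa$ are treated as constants. In the *query* setting, we learn a mixture whose choice distribution is $\varepsilon$-accurate on every slate, using $O(n\log n/\varepsilon^2)$ choices from $O(n)$ slates of size at most $2k$. This many choices are necessary even for one component. The result answers a question of Tang (2020) about two components, and extends the answer for prediction to every $k$. In the *online* setting, the learner maximizes revenue over $T$ rounds. For $k\ge9$ and $\kappa\ge4$, the minimax regret is $\tilde\Theta(n^{1/3}T^{2/3})$ for all horizons from $n$ to $n^{\Omega(\sqrt k)}$. A $\sqrt T$ rate is attainable, but only with a power of $n$ that grows with $k$.

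**Keywords:** Discrete Choice, Mixture Models, Sample Complexity, Online Assortment Optimization, Learning Theory

## 1. Introduction

A multinomial logit (MNL) model assigns a positive attraction to each of $n$ items. A user who is offered a slate of items picks one with probability proportional to its attraction. A population with varied tastes is described by a mixture of MNLs, and such mixtures approximate every random utility model (McFadden and Train, 2000).

Mixtures are difficult to learn because each user makes a single choice and the user's component is never revealed. Each component also has its own normalizing sum, so choice probabilities are not moments of the parameters. The learner is nevertheless judged on exponentially many slates, most of which it never offers. Two applications give the two settings of this paper.

**Surveys**: A firm shows each participant a few products and records the favorite. It wants to predict demand for every possible product line, using as few participants as it can. This is the *query* setting.

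**Retail**: A seller shows each customer an assortment and earns the price of the product bought, if any. Every experiment with a poor assortment loses revenue. This is the *online* setting.

**Query setting**: For one MNL with arbitrary attractions, Chierichetti et al. (2026) show that $\Theta(n\log n/\varepsilon^2)$ choices are necessary and sufficient to learn all slates. For general random utility models, the algorithms of Chierichetti et al. (2024) use a number of queries exponential in $\sqrt n$. Work between these extremes has concentrated on two components. Chierichetti, Kumar and Tomkins (2018) learn a uniform mixture of two MNLs from exact probabilities, and point to non-uniform weights and further components as challenges. Zhao and Xia (2019) prove that two components are identifiable from slates of size at most four. Tang (2020) learns two components with known weights from $O(n^3/\varepsilon^2)$ choices on slates of size $n-1$ and $n$, assuming identifiability and comparable items. He leaves open whether linearly many *small* slates and polynomially many samples suffice. Oh and Shah (2014) allow more components, but need several comparisons from each user, together with rank and incoherence conditions.

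**Our contributions**: For every fixed $k$ and $\kappa$, we show that a mixture costs only a constant factor more to learn than a single MNL (Theorems 7 and 9). The algorithm uses $O(n)$ distinct slates of size at most $2k$, and it outputs a $k$-component mixture. For fixed accuracy it runs in $O(n\log n)$ time. For $k=2$ it also recovers the attractions, which is the form in which Tang posed the question (Corollary 8).

Querying all slates of size $2k$ would cost about $n^{2k}$, so the main work is to remove $k$ from the exponent. We find a constant number of *anchor* items such that it is enough to query slates with at most one other item. The bound on $\kappa$ cannot be dropped: without it, small slates require $\Omega(n^{4k-3})$ choices (Proposition 10).

**Online setting**: For one MNL, regret $\tilde O(\sqrt{nT})$ is achievable under a cardinality constraint (Agrawal et al., 2019). Without the constraint, the dependence on $n$ disappears (Chen, Wang and Zhou, 2018). If attractions change adversarially and slates have size $K$, the minimax regret is $\Theta_K(\sqrt{n^KT})$ (Chen, Han and Wang, 2021). We are not aware of earlier minimax rates for a fixed number of unobserved components.

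**Our contributions**: We prove regret bounds of $\tilde O(n^{1/3}T^{2/3})$ and $\tilde O(\sqrt{n^{k+1}T})$. We also prove a lower bound of order $\min\{T,\ n^{1/3}T^{2/3},\ \sqrt{n^hT}\}$, where $h=\lfloor\sqrt k\rfloor-1$. Consequently, $2/3$ is the smallest exponent of $T$ that is compatible with a power of $n$ independent of $k$.

Section 2 treats the query setting and Section 3 the online setting. Section 4 lists the questions that remain.

## 2. Learning from Single Choices: Query Setting

Proofs omitted from this section appear in Appendix A.

### 2.1 Notation and Preliminaries

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. There may also be a no-purchase option $0$, which is available on every slate. We set $O=\{0\}$ if it exists and $O=\emptyset$ otherwise, and write $\bar S=S\cup O$. A *slate* is a set $S\subseteq[n]$ with $\bar S\ne\emptyset$. For a vector $v$, we write $v(S)=\sum_{i\in S}v_i$.

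A *mixture* $G$ consists of a probability vector $(w_1,\dots,w_k)$ and attraction vectors $v^1,\dots,v^k\in[1/\kappa,1]^{[n]\cup O}$. Weights may be zero and components may coincide. A query to $S$ returns an independent draw from
$$G(i\mid S)=\sum_{c=1}^k w_c\,\frac{v^c_i}{v^c(\bar S)},\qquad i\in\bar S .$$
The learner knows $k$ and $\kappa$. Its error is measured by
$$d(G,G')=\max_S\|G(\cdot\mid S)-G'(\cdot\mid S)\|_1 .$$
The letter $C$ denotes a computable positive constant that depends only on $k$ and $\kappa$ and may change between occurrences.

To compare two mixtures $G$ and $G'$, we pool their components as $u^1,\dots,u^{2k}$. A component of $G$ gets its weight as coefficient $a_c$, and a component of $G'$ gets the negative of its weight. Then
$$\Delta_i(S):=G(i\mid S)-G'(i\mid S)=\sum_{c=1}^{2k}a_c\,\frac{u^c_i}{u^c(\bar S)} .$$

**Definition 1**: For $V\subseteq[n]$, let $d_V(G,G')$ be the maximum of $|\Delta_i(S)|$ over slates $S\subseteq V$ with $|S|\le2k$ and over $i\in\bar S$.

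**Definition 2**: The *tests* of an anchor set $A\subseteq[n]$ are the slates in
$$\mathcal T(A)=\{S:\ |S|\le2k,\ |S\setminus A|\le1\}.$$
Two mixtures are *$\eta$-close on $\mathcal T(A)$* if $d_{A\cup\{j\}}(G,G')\le\eta$ for every $j\in[n]$.

If $|A|\le C$, then $|\mathcal T(A)|\le Cn$.

### 2.2 Two Interpolation Lemmas

After its denominators are cleared, $\Delta_i$ becomes a sum of terms that each involve few items. This lets us pass from small slates to large ones with no loss in $n$.

**Lemma 1.** *If $d_V(G,G')\le\eta$, then $\sum_{i\in\bar S}|\Delta_i(S)|\le C\eta$ for every slate $S\subseteq V$.*

*Proof.* We may assume $|S|>2k$. Fix $i\in S$. For $X\subseteq S\setminus\{i\}$, put
$$p(X)=\Delta_i(X\cup\{i\})\prod_{c=1}^{2k}u^c(X\cup\{i\}\cup O)=\sum_c a_cu^c_i\prod_{c'\ne c}u^{c'}(X\cup\{i\}\cup O).$$
This is a polynomial of degree at most $2k-1$ in the indicator vector of $X$. It satisfies $|p(X)|\le(2k+1)^{2k}\eta$ whenever $|X|\le2k-1$.

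In the multilinear form of $p$, the coefficient of the monomial indexed by $X$ is $\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}p(X')$. Every coefficient is therefore at most $C\eta$ in absolute value. There are at most $|S|^{2k-1}$ monomials, so $|p(S\setminus\{i\})|\le C|S|^{2k-1}\eta$.

Since $\prod_cu^c(\bar S)\ge(|S|/\kappa)^{2k}$, we get $|\Delta_i(S)|\le C\eta/|S|$. Sum this over $i\in S$. If the no-purchase option exists, use $\Delta_0(S)=-\sum_{i\in S}\Delta_i(S)$. ∎

The next lemma is a repeated application of barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 2.** *Let $\mathcal F$ be the span of $D$ real functions on a finite set $J$, and let $m\ge1$. There are disjoint sets $L_1,\dots,L_m\subseteq J$, called layers, each of size at most $D$, with the following property. For every $j\in J$ outside the layers and every $l\in[m]$, there are coefficients $\lambda_s\in[-2,2]$ such that*
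$$f(j)=\sum_{s\in L_l}\lambda_sf(s)\qquad\text{for all }f\in\mathcal F .$$
*For fixed $D$ and $m$, the layers can be computed in $O(|J|)$ arithmetic operations.*

*Proof.* Represent each element of $J$ by its vector of $D$ function values. Among these vectors, choose a basis of their span with maximum volume. By Cramer's rule, every vector has coefficients in $[-1,1]$ in this basis. Call the basis $L_1$, remove it from $J$, and repeat. The procedure of Awerbuch and Kleinberg finds a basis with coefficients in $[-2,2]$ using $O(D^2\log D)$ linear maximizations, each of which is one pass over $J$. ∎

### 2.3 Recovering Moments from Choices

Suppose a slate could contain $t$ copies of an item $b$. Expanding its choice probabilities in powers of $1/t$ would then give moments of the attractions. Slates cannot repeat an item, but Lemma 2 lets distinct items stand in for the copies.

Let $n_0=(2k+2)4^k+1$. Assume for now that $n\ge n_0$, and fix $A_0=\{1,\dots,n_0\}$.

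**Lemma 3.** *For every pair $G,G'$ there is an item $b\in A_0$ with the following property. If $S$ is a slate with $|S|\le3$ and $d_{A_0\cup S}(G,G')\le\eta$, then for all $i\in\bar S$ and $p\in\{0,1,2\}$,*
$$\left|\sum_ca_c\,\frac{u^c_i}{u^c_b}\left(\frac{u^c(\bar S)}{u^c_b}\right)^{p}\right|\le C\eta .\tag{1}$$

*Proof.* Write $U_j=(u^1_j,\dots,u^{2k}_j)$. Apply Lemma 2 on $A_0$, with $m=2k+2$, to the functions $j\mapsto P(U_j)$ where $P$ is multi-affine on $\mathbb R^{2k}$. Here $D=4^k$, so some $b\in A_0$ lies outside all the layers.

Fix $S$ and $i$. Put $\beta_c=u^c(\bar S)\le4$ and
$$P(z)=\sum_ca_cu^c_i\prod_{c'\ne c}(\beta_{c'}+z_{c'}).$$
This polynomial is multi-affine. For $X\subseteq A_0\setminus S$, Lemma 1 gives
$$\Big|P\Big(\sum_{j\in X}U_j\Big)\Big|=|\Delta_i(S\cup X)|\prod_c\big(\beta_c+u^c(X)\big)\le C\eta .\tag{2}$$

At least $2k-1$ layers are disjoint from $S$. Let $t\in\{0,\dots,2k-1\}$. The expression $P(z^{(1)}+\dots+z^{(t)})$ is multi-affine in each vector $z^{(l)}$ separately. Start with every $z^{(l)}$ equal to $U_b$, and interpolate each one from a different layer disjoint from $S$. This writes $P(tU_b)$ as a combination of the values in (2), with coefficients of total absolute value at most $(2\cdot4^k)^t$.

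Hence $f(t)=P(tU_b)$ is bounded by $C\eta$ at $t=0,\dots,2k-1$. Its degree is at most $2k-1$, so by Lagrange interpolation all its coefficients are bounded by $C\eta$.

Let $q(t)=\prod_c(\beta_c+tu^c_b)$, and let $\mu_p$ denote the sum in (1). For large $t$,
$$f(t)=q(t)\sum_c\frac{a_cu^c_i}{\beta_c+tu^c_b}=q(t)\left(\frac{\mu_0}t-\frac{\mu_1}{t^2}+\frac{\mu_2}{t^3}-\cdots\right).$$
Comparing the coefficients of $t^{2k-1}$, $t^{2k-2}$ and $t^{2k-3}$ gives a triangular system for $\mu_0,\mu_1,\mu_2$. Its entries are bounded by $C$. Its diagonal entries have absolute value $\prod_cu^c_b\ge\kappa^{-2k}$. This proves (1). ∎

The item $b$ depends on the unknown mixture, but the learner never needs to find it. Given $\eta>0$, define the $n\times n$ matrix
$$\Gamma_G=\eta I+\sum_{c=1}^kw_c\,v^c(v^c)^\top ,$$
where the coordinate of the no-purchase option is omitted.

**Corollary 4.** *There is a constant $\gamma=\gamma(k,\kappa)\ge1$ with the following property. If $|V|\le k+1$ and $d_{A_0\cup V}(G,G')\le\eta$, then every $x$ supported on $V$ satisfies*
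$$\gamma^{-1}x^\top\Gamma_{G'}x\le x^\top\Gamma_Gx\le\gamma\,x^\top\Gamma_{G'}x .$$

*Proof.* Let $M_{ij}=\sum_ca_cu^c_iu^c_j/(u^c_b)^2$. With $p=1$, Lemma 3 says that $|\sum_{j\in\bar S}M_{ij}|\le C\eta$ for slates $S\subseteq V$ of size at most two and $i\in\bar S$.

If $O=\emptyset$, the slates $\{i\}$ and $\{i,j\}$ bound $M_{ii}$ and then $M_{ij}$. If $O=\{0\}$, the slate and outcome pairs $(\emptyset,0)$, $(\{i\},0)$, $(\{i\},i)$ and $(\{i,j\},i)$ bound $M_{00}$, $M_{0i}$, $M_{ii}$ and $M_{ij}$ in turn. In both cases $|x^\top Mx|\le C\eta\|x\|^2$.

Since $1\le(u^c_b)^{-2}\le\kappa^2$, it follows that
$$\sum_cw_c\langle x,v^c\rangle^2\le\kappa^2\sum_cw'_c\langle x,v'^c\rangle^2+C\eta\|x\|^2 .$$
This gives the upper bound. The lower bound follows by symmetry. ∎

### 2.4 A Constant Number of Anchors Suffices

Suppose that, in both mixtures, each item is close in mean square to a known linear combination of $k$ fixed items. Terms involving two residuals are then negligible. The remaining terms can be checked one item at a time.

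**Theorem 5.** *Let $B\subseteq[n]$ have size $k$, and let a vector $\alpha_j\in\mathbb R^B$ be given for each $j\notin B$. Let $L_1,\dots,L_{2k}\subseteq[n]\setminus B$ be layers for the polynomials of degree at most $4k$ in $\alpha_j$. Let $A$ contain $B$ and all the layers.*

*Suppose that $G$ and $G'$ are $\eta$-close on $\mathcal T(A)$, and that the residuals $y^c_j=u^c_j-\langle\alpha_j,u^c_B\rangle$ satisfy*
$$\sum_{c=1}^{2k}|a_c|\,(y^c_j)^2\le\eta\qquad\text{for all }j\notin B.\tag{3}$$
*Then $d(G,G')\le C\eta$.*

*Proof.* By Lemma 1, it suffices to bound $\Delta_i(S)$ for $|S|\le2k$. Let $F=S\cap A$ and $S\setminus A=\{j_1,\dots,j_m\}$. We may assume $m\ge2$, since otherwise $S$ is a test.

**A product family of slates**: Since $|F|\le2k-m$, at least $m$ layers are disjoint from $F$. Call them $L_1,\dots,L_m$. For $x\in\prod_{l=1}^m(L_l\cup\{j_l\})$, let $S(x)=F\cup\{x_1,\dots,x_m\}$. The listed items are distinct.

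Set $i(x)=i$ if $i\in F\cup O$, and $i(x)=x_l$ if $i=j_l$. Write $\Delta(x)=\Delta_{i(x)}(S(x))$. We must bound $\Delta(x^*)$, where $x^*=(j_1,\dots,j_m)$.

**Linearizing in the residuals**: Call a component $c$ *heavy* if $|a_c|\ge4\kappa^2\eta$. The other components contribute at most $C\eta$ to $\Delta(x)$. For heavy $c$, condition (3) gives $|y^c_j|\le1/(2\kappa)$, and hence $\langle\alpha_j,u^c_B\rangle\in[1/(2\kappa),3/2]$. Define
$$Z_c=u^c(F\cup O)+\sum_l\langle\alpha_{x_l},u^c_B\rangle,\qquad Y_c=\sum_ly^c_{x_l}.$$
Split the numerator as $u^c_{i(x)}=N_c+E_c$. Here $(N_c,E_c)=(u^c_i,0)$ if $i\in F\cup O$, and $(N_c,E_c)=(\langle\alpha_{x_l},u^c_B\rangle,\,y^c_{x_l})$ if $i=j_l$. The choice probability in component $c$ is
$$\frac{N_c+E_c}{Z_c+Y_c}=\frac{N_c}{Z_c}+\frac{E_cZ_c-N_cY_c}{Z_c^2}-\frac{Y_c(E_cZ_c-N_cY_c)}{Z_c^2(Z_c+Y_c)} .$$
Both $Z_c$ and $Z_c+Y_c$ lie in $[1/(2\kappa),\,3k+1]$. The last term is therefore at most $C\sum_l(y^c_{x_l})^2$ in absolute value.

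Let $Q(x)=\prod_{c\text{ heavy}}Z_c^2$, which lies in $[1/C,C]$, and put
$$g(x)=Q(x)\sum_{c\text{ heavy}}a_c\left(\frac{N_c}{Z_c}+\frac{E_cZ_c-N_cY_c}{Z_c^2}\right).$$
By (3),
$$|g(x)-Q(x)\Delta(x)|\le C\eta\qquad\text{for all }x.\tag{4}$$
Moreover, $g$ is a sum of terms of one form: a polynomial of degree at most $4k$ in $(\alpha_{x_1},\dots,\alpha_{x_m})$, multiplied by *at most one* residual $y^c_{x_l}$.

**Interpolating**: Consider three linear functionals acting on coordinate $l$. The first, $\delta_l$, evaluates at $j_l$. The second, $I_l$, is the combination of evaluations on $L_l$ that Lemma 2 provides for $j_l$. The third, $R_l=\delta_l-I_l$, annihilates all polynomials of degree at most $4k$ in $\alpha_{x_l}$. Expanding $\bigotimes_l(R_l+I_l)$ gives
$$g(x^*)=\sum_{W\subseteq[m]}\Big(\bigotimes_{l\in W}R_l\otimes\bigotimes_{l\notin W}I_l\Big)g .$$

If $|W|\ge2$, each term of $g$ is such a polynomial in at least one coordinate of $W$. The summand for $W$ therefore vanishes.

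If $|W|\le1$, the summand combines values $g(x)$ with $S(x)\in\mathcal T(A)$, using coefficients of total absolute value at most $C$. Each of these values is bounded by $C\eta$, by (4) and the closeness assumption.

Thus $|g(x^*)|\le C\eta$, and (4) gives $|\Delta(x^*)|\le C\eta$. ∎

### 2.5 Algorithm for Obtaining the Optimal Sample Complexity

**The fitting step**: The routine $\mathrm{Fit}(A)$ queries each slate of $\mathcal T(A)$ afresh, $\lceil C\eta^{-2}\log(n/\delta)\rceil$ times. It returns a mixture whose probabilities on $\mathcal T(A)$ are within $\eta/2$ of the observed frequencies.

It finds this mixture by searching a parameter grid of mesh $\eta/C$. It enumerates the weights and the attractions of $A\cup O$. For each such choice, it searches for the $k$ attractions of each remaining item separately. This is valid because no test contains two items outside $A$. If the search fails, it returns an arbitrary mixture.

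**Choosing anchors**: For $j\notin B$, define
$$\mathrm{res}_G(j\mid B)=\min_{\alpha\in\mathbb R^B}(e_j-\alpha)^\top\Gamma_G(e_j-\alpha),$$
where $\alpha$ is extended by zeros outside $B$.

---

**Algorithm 1: Learning with Anchors**

1. Input $\eta,\delta\in(0,1)$. If $n<n_0$, return $\mathrm{Fit}([n])$.
2. Set $B=\emptyset$.
3. **For** $t=1,\dots,k$: compute $\tilde G=\mathrm{Fit}(A_0\cup B)$, and add to $B$ an item $j\notin B$ that maximizes $\mathrm{res}_{\tilde G}(j\mid B)$.
4. Compute $\tilde G=\mathrm{Fit}(A_0\cup B)$. For each $j\notin B$, let $\alpha_j$ attain $\mathrm{res}_{\tilde G}(j\mid B)$.
5. Compute layers $L_1,\dots,L_{2k}\subseteq[n]\setminus B$ for the polynomials of degree at most $4k$ in $\alpha_j$.
6. Set $A=A_0\cup B\cup L_1\cup\dots\cup L_{2k}$ and return $\hat G=\mathrm{Fit}(A)$.

---

Line 3 is a Cholesky factorization with approximate pivoting. The proof of the next lemma adapts the usual analysis of pivoting (Higham, 1990).

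**Lemma 6.** *Suppose every fit in line 3 is $\eta$-close to $G$ on its tests. After line 3, $\mathrm{res}_G(j\mid B)\le C\eta$ for all $j\notin B$.*

**Theorem 7.** *Let $\varepsilon,\delta\in(0,1)$, and run Algorithm 1 with $\eta=\varepsilon/C$. With probability at least $1-\delta$, it returns a $k$-component mixture $\hat G$ with $d(G,\hat G)\le\varepsilon$. It observes at most*
$$C\,\frac{n\log(n/\delta)}{\varepsilon^2}$$
*choices, on at most $Cn$ distinct slates of size at most $2k$, in at most $k+2$ rounds. It uses at most $n\log(n/\delta)\,(2/\varepsilon)^C$ arithmetic operations.*

*Proof.* Every anchor set has size at most $n_0+k+2k\binom{5k}{k}$. This gives the bounds on slates, choices and time.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all observed frequencies are within $\eta/4$ of their means. Rounding $G$ to the grid changes each probability by at most $\eta/4$. On this event every search succeeds, and every fit is $\eta$-close to $G$ on its tests. If $n<n_0$, Lemma 1 finishes the proof.

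Otherwise, fix $j\notin B$ and let $x=e_j-\alpha_j$, which is supported on $k+1$ items. Let $\tilde G$ be the fit of line 4. Corollary 4 and Lemma 6 give
$$x^\top\Gamma_Gx\le\gamma\,x^\top\Gamma_{\tilde G}x=\gamma\,\mathrm{res}_{\tilde G}(j\mid B)\le\gamma^2\,\mathrm{res}_G(j\mid B)\le C\eta .$$
Since $A\supseteq A_0\cup B$, Corollary 4 also gives $x^\top\Gamma_{\hat G}x\le C\eta$.

Adding the two bounds proves (3) for the pair $G,\hat G$, with $C\eta$ in place of $\eta$. Theorem 5 now gives $d(G,\hat G)\le C\eta$. ∎

**Discussion**: Enumerating the parameters of a few coordinates and solving for the rest is a device of Feldman, O'Donnell and Servedio (2008) for product mixtures. Reducing dimension through second moments is standard for Gaussian mixtures (see Doss et al., 2023). In those problems, moments can be estimated directly from samples. Lemma 3 supplies them here, and Theorem 5 keeps the error linear in $\eta$ even when components nearly coincide.

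For two components, we also obtain the parameters.

**Corollary 8.** *Let $k=2$, $O=\emptyset$ and $n\ge97$, and let the weights $(\mu,1-\mu)$ be known, with $0<\mu<1$. For $\xi\in(0,1)$, the normalized vectors $v^c/v^c([n])$ can be estimated to relative error $\xi$ in every coordinate, with probability $1-\delta$. This uses $O_{\kappa,\mu}(n\log(n/\delta)/\xi^6)$ choices on $O(n)$ slates of size at most four. If $\mu=1/2$, the guarantee holds up to exchanging the components.*

### 2.6 Lower Bounds

The lower bound of Chierichetti et al. (2026) uses attractions of very different sizes. The same rate is necessary when they are comparable, so Theorem 7 is optimal in $n$ and $\varepsilon$.

**Theorem 9.** *Let $k\ge1$, $\kappa\ge2$ and $\varepsilon\le1/7$. Any adaptive learner that achieves error $\varepsilon$ with probability $2/3$ on every mixture needs a budget of at least $(n-1)\log(n-1)/(74\varepsilon^2)$ choices, whatever slates it uses.*

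**Proposition 10.** *Let $O=\emptyset$ and $\kappa=2k(n-1)$. There is $c_k>0$, depending only on $k$, such that a learner using slates of size at most $s$ needs at least $c_k((n-1)/s)^{4k-3}$ choices to achieve error $c_k$ with probability $2/3$.*

## 3. Learning from Single Choices: Online Setting

Proofs omitted from this section appear in Appendix B.

### 3.1 Problem Setting

The no-purchase option is now present. Item $i$ has a known price $r_i\in[0,1]$, and $r_0=0$. In each of $T\ge2$ rounds, the learner offers a slate $S_t$ with $|S_t|\le K$ and observes one choice. The case $K=n$ is the unconstrained problem. With $R_G(S)=\sum_ir_iG(i\mid S)$, the regret is
$$T\max_{|S|\le K}R_G(S)-\mathbb E\sum_{t=1}^TR_G(S_t).$$
The **minimax regret** $\mathcal R^*$ is the smallest worst-case regret of any learner, over all prices and mixtures.

### 3.2 Regret Bounds

**Corollary 11.** *If $K\ge2k$, then $\mathcal R^*\le C\,(n\log(nT))^{1/3}\,T^{2/3}$.*

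*Proof.* Let $\varepsilon=(n\log(nT)/T)^{1/3}$. The claim is trivial if $\varepsilon\ge1$. Otherwise, run Algorithm 1 with accuracy $\varepsilon$ and $\delta=1/T$, and then offer the best feasible slate for $\hat G$ in any remaining rounds. The regret is at most $Cn\log(nT)/\varepsilon^2+2\varepsilon T+1$. ∎

For long horizons, an optimistic strategy does better. We make no claim about its running time.

**Theorem 12.** *For every $K$, $\mathcal R^*\le C\sqrt{n^{k+1}T}\,\log T$.*

### 3.3 Impossibility of $\sqrt T$ Regret with a Fixed Power of $n$

We hide a good slate so that no other nearly optimal slate carries information about it. Chen, Han and Wang (2021) do this with an exchangeable perturbation whose existence follows by duality. Each support point of the perturbation costs us a component, so we need a version with small support. A similar quadratic count appears in the lower bound of Chen and Moitra (2019) for product mixtures.

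**Lemma 13.** *Let $h\ge2$ and $0<\rho<1/(2h)$. There are $\zeta>0$ and an exchangeable random vector $z\in[-\rho,\rho]^h$, taking at most $h(h+1)$ values, such that*
$$\mathbb E\,\frac1{1+z(J)}=\begin{cases}1,&J\subsetneq[h],\\1-\zeta,&J=[h].\end{cases}$$

*Proof.* For $|\beta|,|\theta|\le\rho/2$, let $z=\beta\mathbf 1+\theta e_P$ with $P$ uniform on $[h]$. For $|J|=s$, the expectation above minus one equals
$$f_s(\beta,\theta)=\left(\frac1{1+s\beta}-1\right)+\frac sh\left(\frac1{1+\theta+s\beta}-\frac1{1+s\beta}\right).$$
We claim that $0=f(0,0)$ is an interior point of the convex hull of the vectors $f=(f_1,\dots,f_h)$. Otherwise, some $\lambda\ne0$ satisfies $\sum_s\lambda_sf_s(\beta,\theta)\ge0$ for all admissible $\beta,\theta$.

Let $M_p=\sum_{s=1}^h\lambda_ss^p$. By the Vandermonde determinant, there is a least $p\in[h]$ with $M_p\ne0$. For fixed $\theta$, expansion in $\beta$ gives
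$$\sum_s\lambda_sf_s(\beta,\theta)=\frac{M_p}h(-\beta)^{p-1}\big((1+\theta)^{-p}-1\big)+O(|\beta|^p).$$
For small $\beta>0$, this has opposite signs at $\theta=\rho/2$ and $\theta=-\rho/2$. The contradiction proves the claim.

Hence the hull contains $-\zeta e_h$ for some $\zeta>0$. By Carathéodory's theorem, this point is a convex combination of $h+1$ of the vectors. The corresponding mixture of distributions is exchangeable and has at most $h(h+1)$ support points. ∎

**Theorem 14.** *Let $k\ge9$, $\kappa\ge4$ and $h=\lfloor\sqrt k\rfloor-1$. If $n\ge h+3$ and $h+1\le K\le n$, then*
$$\mathcal R^*\ge c_k\min\Big\{T,\ n^{1/3}T^{2/3},\ \sqrt{n^hT}\Big\},$$
*where $c_k>0$ depends only on $k$.*

**Corollary 15.** *Let $k\ge9$, $\kappa\ge4$ and $2k\le K\le n$. For $n\le T\le n^{3h-2}$,*
$$c_k\,n^{1/3}T^{2/3}\le\mathcal R^*\le C\,(n\log n)^{1/3}T^{2/3}.$$
*Moreover, for any fixed $p$ and any $\alpha<2/3$, the bound $\mathcal R^*\le Cn^pT^\alpha$ fails once $k$ is large enough.*

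*Proof.* In this range of $T$, the middle term in Theorem 14 is the smallest, and Corollary 11 gives the upper bound. At $T=n^{3h-2}$, the lower bound is $c_kn^{2h-1}$. Its exponent exceeds $p+\alpha(3h-2)$ for large $h$. ∎

**Discussion**: The $T^{2/3}$ rate has the same cause as in partial monitoring games that are globally but not locally observable (Bartók et al., 2014). Suboptimal slates reveal the hidden items one at a time, at a constant cost per round. Nearly optimal slates are cheap, but reveal nothing until all $h$ hidden items are offered together.

## 4. Conclusion and Future Directions

When attractions are comparable, any fixed number of logit components can be learned at the optimal rate for a single component. The online problem behaves differently: with nine or more components, its minimax regret is $\tilde\Theta(n^{1/3}T^{2/3})$ over a polynomial range of horizons. The following questions remain.

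- Can $\kappa$ be removed from Theorem 7 when large slates are allowed? Proposition 10 rules this out for small slates.
- Our constants grow quickly with $k$, and the running time has a $k$-dependent power of $1/\varepsilon$. What is the best dependence on $k$?
- As $T\to\infty$, the power of $n$ under the square root lies between $\lfloor\sqrt k\rfloor-1$ and $k+1$. We have not determined it.

## Appendix A. Proofs for the Query Setting

**Proof of Lemma 6**: Let $b_1,\dots,b_k$ be the chosen items, and put $b_{k+1}=j$. Write $\rho_t(i)=\mathrm{res}_G(i\mid\{b_1,\dots,b_{t-1}\})$. By Corollary 4, the residuals computed in step $t$ are within a factor $\gamma$ of these values. The greedy choice therefore gives
$$\rho_t(b_s)\le\gamma^2\rho_t(b_t)\qquad(t<s\le k+1).$$

Factor the submatrix of $\Gamma_G$ on $b_1,\dots,b_{k+1}$ as $\Lambda D\Lambda^\top$, with $\Lambda$ unit lower triangular and $D$ diagonal. After $t-1$ elimination steps, the Schur complement is positive definite with diagonal entries $\rho_t(b_s)$. Thus $D_{tt}=\rho_t(b_t)$, and Cauchy–Schwarz gives
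$$|\Lambda_{st}|\le\sqrt{\rho_t(b_s)/\rho_t(b_t)}\le\gamma .$$
It follows that $\|\Lambda^{-1}\|\le C$. Also, $\rho_{k+1}(j)\le\rho_t(j)\le\gamma^2D_{tt}$ for every $t$.

The matrix $\Gamma_G-\eta I$ has rank at most $k$. So some unit vector $x$ supported on these $k+1$ items has $x^\top\Gamma_Gx=\eta$. Then
$$\eta\ge\|\Lambda^\top x\|^2\min_tD_{tt}\ge\frac{\rho_{k+1}(j)}{\gamma^2\|\Lambda^{-1}\|^2}.$$
This proves the lemma. ∎

**Proof of Corollary 8**: Run Algorithm 1 with the weights in $\mathrm{Fit}$ fixed at their known values. The proof of Theorem 7 is unchanged, so $d(G,\hat G)\le\varepsilon$. For $k=2$ we have $n_0=97$. Constants in this proof may also depend on $\mu$.

Take $b$ from Lemma 3. Divide each component by its $b$-th coordinate, obtaining $X^1,X^2$ from $G$ and $Y^1,Y^2$ from $\hat G$. For a polynomial $f$, let $\mathcal M(f)$ be its mean over the $X$'s minus its mean over the $Y$'s, using the mixing weights. Then $\mathcal M(1)=0$. Lemma 3 bounds $\mathcal M(z_i\,z(S)^p)$ by $C\varepsilon$ for $i\in S$, $|S|\le3$ and $p\le2$.

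This bounds $\mathcal M$ on every monomial of degree at most three. The cases $p=0,1$ give degrees one and two. For $p=2$:

- Singletons give $z_i^3$.
- Pairs then give $2z_i^2z_j+z_iz_j^2$ and $z_i^2z_j+2z_iz_j^2$, and hence each of the two monomials.
- Triples then give $z_iz_jz_l$.

Let $\rho=\min_c\|X^1-Y^c\|_\infty$. For $W\in\{X^2,Y^1,Y^2\}$, let $\ell_W(z)=z_i-W_i$, where $i$ maximizes $|X^1_i-W_i|$. There are two cases.

- If $\|X^1-X^2\|_\infty\ge\rho/4$, apply $\mathcal M$ to $\ell_{X^2}\ell_{Y^1}\ell_{Y^2}$. This gives $\mu\rho^3/4\le C\varepsilon$.
- Otherwise, $\ell_{Y^1}\ell_{Y^2}$ has the same sign at $X^1$ and $X^2$, with absolute value at least $(3\rho/4)^2$ at both. This gives $\rho^2\le C\varepsilon$.

In both cases $\rho\le C\varepsilon^{1/3}$. The same argument applies to each of the four points, so the two pairs can be matched within distance $C\varepsilon^{1/3}$.

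Suppose this matching exchanges the labels and $\mu\ne1/2$. The first moments then give $|2\mu-1|\,\|X^1-X^2\|_\infty\le C\varepsilon^{1/3}$, so the matching that preserves the labels works as well.

All coordinates lie in $[1/\kappa,\kappa]$, so normalization gives relative error $C\varepsilon^{1/3}$. Take $\varepsilon=(\xi/C)^3$. ∎

**Proof of Theorem 9**: Let $m=n-1$ and $\theta=7\varepsilon\le1$. For $\sigma\in\{0,1\}^m$, let $G_\sigma$ be the MNL in which item $j\le m$ has attraction $(1+\theta\sigma_j)/2$ and every other option has attraction $1/2$.

If $\sigma_j\ne\sigma'_j$, the slate $\{j,n\}$ shows that $d(G_\sigma,G_{\sigma'})\ge\theta/3>2\varepsilon$. So the events $\mathcal E_\sigma$, that the output is within $\varepsilon$ of $G_\sigma$, are disjoint. Let $\mathbb P_\sigma$ be the law of an interaction with $N$ queries, and let $\sigma^j$ be $\sigma$ with bit $j$ flipped.

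Flipping bit $j$ multiplies one attraction by $\tau\in\{1+\theta,\ 1/(1+\theta)\}$. Suppose item $j$ is chosen from the queried slate with probability $p$. The divergence of that query is
$$\log(1+p(\tau-1))-p\log\tau\le p(\tau-1-\log\tau)\le p\theta^2 .$$
By the chain rule, $\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le N\theta^2$.

In the other direction, data processing gives
$$\mathrm{KL}(\mathbb P_{\sigma^j}\|\mathbb P_\sigma)\ge\tfrac23\log\frac1{\mathbb P_\sigma(\mathcal E_{\sigma^j})}-\log2 .$$
Since $\sum_j\mathbb P_\sigma(\mathcal E_{\sigma^j})\le1/3$, Jensen's inequality yields
$$\sum_j\mathrm{KL}(\mathbb P_{\sigma^j}\|\mathbb P_\sigma)\ge m\left(\tfrac23\log(3m)-\log2\right)\ge\tfrac23m\log m .$$
The two sums of divergences have the same average over $\sigma$. Hence $49N\varepsilon^2\ge\frac23m\log m$. ∎

**Proof of Proposition 10**: As in the non-identifiability examples of Zhao and Xia (2019), all items but one are identical. Constants in this proof depend only on $k$.

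Let $m=n-1$. In component $c\in[2k]$, item $n$ has attraction $1$ and every other item has attraction $z_c/m$, where $z_c=c/(2k)$. Give this component weight $\binom{2k-1}{c-1}/2^{2k-2}$. The even components form a mixture $G$, and the odd components form a mixture $G'$.

On slates without item $n$, both mixtures are uniform. Consider a slate with item $n$ and $tm\ge1$ other items. The difference in the probability of item $n$ is a fixed multiple of a finite difference of order $2k-1$ of the function $z\mapsto1/(1+tz)$. By the mean value theorem, its magnitude is $\Theta(t^{2k-1})$. Taking $t=1$ shows that $d(G,G')=\Omega(1)$.

Under either mixture, the other items are equally likely and have total probability in $[t/(4k),1/2]$. The $\chi^2$ divergence of the query is therefore $O(t^{4k-3})$, and $t\le s/m$. By the chain rule and Pinsker's inequality, distinguishing $G$ from $G'$ requires $\Omega((m/s)^{4k-3})$ queries. ∎

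## Appendix B. Proofs for the Online Setting

**Proof of Theorem 12**: We use the following form of Proposition 2 of Russo and Van Roy (2013). Suppose rewards lie in $[0,1]$, and the mean reward $f$ belongs to a class of $[0,1]$-valued functions that has a $1/T$-cover of size $N$ in the supremum norm. There is $\beta=O(\log(NT))$ such that, with probability at least $1-2/T$, the least squares estimates $\hat f_t$ satisfy
$$\sum_{s<t}\big(\hat f_t(S_s)-f(S_s)\big)^2\le\beta\qquad\text{for all }t\le T.$$
For the class $\{R_G\}$, a parameter grid gives $N\le(CT)^{k(n+2)}$, so $\beta\le Cn\log T$.

In round $t$, choose $(G_t,S_t)$ to maximize $R_{G_t}(S_t)$ over feasible slates and over mixtures whose revenue function satisfies this inequality. On the good event, the regret of round $t$ is at most $R_{G_t}(S_t)-R_G(S_t)$, and
$$\sum_{s<t}\big(R_{G_t}(S_s)-R_G(S_s)\big)^2\le4\beta .$$

Let $x=x(S)\in\mathbb R^{n+1}$ be the uniform distribution on $\bar S$. For any mixture $G'$, put $Q_{G'}(S)=\prod_c\langle v'^c,x\rangle\in[\kappa^{-k},1]$. Both $Q_{G'}$ and $Q_{G'}R_{G'}$ are linear in $x^{\otimes k}$, with coefficients in $[0,1]$. For the analysis only, define
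$$\phi(S)=\big(x^{\otimes k},\ -R_G(S)\,x^{\otimes k}\big)\in\mathbb R^D,\qquad D=2(n+1)^k .$$
Then $\|\phi(S)\|^2\le2$, and there is a vector $\theta_t$ with $\|\theta_t\|^2\le D$ such that
$$\langle\theta_t,\phi(S)\rangle=Q_{G_t}(S)\big(R_{G_t}(S)-R_G(S)\big)\qquad\text{for all }S.$$

Let $V_t=I/D+\sum_{s<t}\phi(S_s)\phi(S_s)^\top$. Then $\theta_t^\top V_t\theta_t\le1+4\beta$. By Cauchy–Schwarz, the regret of round $t$ is at most
$$\kappa^k\sqrt{1+4\beta}\,\min\{1,\|\phi(S_t)\|_{V_t^{-1}}\}.$$
The elliptical potential inequality (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_t\min\{1,\|\phi(S_t)\|^2_{V_t^{-1}}\}\le2\log\frac{\det V_{T+1}}{\det V_1}\le2D\log(1+2T).$$
The expected regret is therefore at most $\kappa^k\sqrt{2(1+4\beta)DT\log(1+2T)}+2$. ∎

**Proof of Theorem 14**:

**The reference mixture**: There is one premium item of price $1$, and there are $m=n-1$ ordinary items of price $1/3$. The mixture $G_0$ has two components. In both, the no-purchase option has attraction $1$ and ordinary items have attraction $1/2$. The premium item has attraction $1$ in the first component and $1/4$ in the second. The weights are
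$$w_1=(h+4)^2/W,\qquad w_2=2(h+5/2)^2/W,$$
where $W$ makes them sum to one. Since $h\ge2$, we have $w_2\ge1/2$.

A slate without the premium item earns less than $1/3$. A slate with the premium item and $x$ ordinary items earns
$$\frac13+\frac2{3W}\left(\frac{(h+4)^2}{x+4}-\frac{(h+5/2)^2}{x+5/2}\right).$$
This is strictly increasing for $x<h$ and strictly decreasing for $x>h$. Its maximum is $R^*=1/3+1/W$.

Call a slate a *candidate* if it consists of the premium item and exactly $h$ ordinary items. There are $M=\binom mh\ge4$ candidates, and all are feasible. Every other slate earns at most $R^*-g$, where $g>0$ depends only on $h$.

**The alternatives**: Let $Z=5/4+h/2$, the total attraction of a candidate in the second component. Take $z$ and $\zeta$ from Lemma 13 with $\rho=1/(4Z)$. Fix $0<\varepsilon\le\min\{g,1/8\}$.

For each set $H$ of $h$ ordinary items, index $z$ by $H$ and define $G_H$ as follows. Remove weight $\varepsilon$ from the second component. Spread it, according to the law of $z$, over copies of that component in which each $j\in H$ has attraction $1/2+Zz_j\in[1/4,3/4]$. The mixture $G_H$ has at most $2+h(h+1)\le k$ components. Let $S_H$ be the candidate that contains $H$.

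On a candidate $S$, a perturbed component has total attraction $Z(1+z(S\cap H))$. If $S\ne S_H$, Lemma 13 shows that every outcome outside $H$ has the same probability as under $G_0$. By exchangeability, the items of $S\cap H$ share the remaining probability equally. Hence
$$G_H(\cdot\mid S)=G_0(\cdot\mid S)\qquad\text{for every candidate }S\ne S_H.\tag{5}$$

On $S_H$, a perturbed component earns $\frac13-\frac1{6Z(1+z(H))}$. Thus $R_{G_H}(S_H)=R^*+\varepsilon\zeta/(6Z)$. Every other slate earns at most $R^*$, by (5) and because $\varepsilon\le g$.

**Information in one round**: Suppose $S$ has $x\ge1$ ordinary items, of which $j$ lie in $H$. (If $x=0$, the two mixtures agree on $S$.) Write $G_H(i\mid S)=(1+\xi_i)G_0(i\mid S)$.

In a perturbed component, the total attraction changes by at most $j/4$ and remains at least $x/4$. The probability of an outcome outside $H$ therefore changes by a relative amount of at most $j/x$. The probability of an item of $H$ is multiplied by a factor in $[1/3,3]$.

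Since $w_2\ge1/2$, we get $|\xi_i|\le2\varepsilon j/x$ for $i\notin H$ and $|\xi_i|\le4\varepsilon$ for $i\in H$. The items of $H$ have total probability at most $j/x$ under $G_0$. Using $-\log(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-1/2$,
$$\mathrm{KL}\big(G_0(\cdot\mid S)\,\|\,G_H(\cdot\mid S)\big)\le\sum_iG_0(i\mid S)\,\xi_i^2\le20\varepsilon^2j/x .$$
Averaged over a uniform $H$, this is at most $20\varepsilon^2h/m$. For a candidate, (5) improves the average to $20\varepsilon^2/M$.

**The regret**: Consider a learner whose regret is at most $\mathcal R>0$ on all these mixtures. Under $G_0$, it offers non-candidates at most $\mathcal R/g$ times in expectation. By the chain rule, the laws of the interaction satisfy
$$\frac1M\sum_H\mathrm{KL}(\mathbb P_0\|\mathbb P_H)\le20\varepsilon^2\left(\frac{h\mathcal R}{gm}+\frac TM\right).$$
The right side is at most $1/8$ for
$$\varepsilon=\min\left\{g,\ \frac18,\ \sqrt{\frac{gm}{320h\mathcal R}},\ \sqrt{\frac M{320T}}\right\}.$$

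Let $T_H$ be the number of rounds in which $S_H$ is offered. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_H\mathbb E_HT_H\le\frac TM+\frac T4\le\frac T2 .$$
So for some $H$, the regret under $G_H$ is at least $\varepsilon\zeta T/(12Z)$, and hence $\mathcal R\ge\varepsilon\zeta T/(12Z)$.

Substituting each possible value of $\varepsilon$ shows that $\mathcal R$ is at least a constant, depending only on $h$, times $\min\{T,\ m^{1/3}T^{2/3},\ \sqrt{MT}\}$. The bounds $m\ge n/2$ and $M\ge(m/h)^h$ complete the proof. ∎
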